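# Functional Factor Regression with Infinitely Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional factor regression projects a regressor curve on the leading singular functions of its cross-covariance with the response and then applies least squares. Its theory requires finitely many factors. We ask whether the method recovers a general slope when the number of fitted factors grows. It does not: in a correctly specified model with infinitely many factors and an analytic slope, the estimator is inconsistent however the number of factors is chosen. We then locate the exact point on a scale of smoothness conditions at which this failure ends. If the slope is smooth relative to the square root of the response covariance, the estimator satisfies the error bound of ridge regression and attains minimax rates. With any smaller power of the response covariance, the counterexample applies. The positive result is due to sampling error in the loadings, since the slope based on the true loadings can diverge. It allows for serial dependence, lagged responses and heteroskedastic non-Gaussian errors. A data-driven number of factors adapts to the unknown smoothness and preserves root-$T$ inference when a finite factor structure holds.

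## 1 Introduction

Regressions between curves, such as daily profiles of electricity prices and demand, require a reduction of dimension. Principal components select the directions in which the regressor varies most. An appealing alternative selects those in which it covaries most with the response, which are the singular functions of the cross-covariance operator (Yang et al., 2011; Cho et al., 2013). Otto and Winter (2025) build an inferential theory on this idea. They assume that the regressor consists of $K<\infty$ predictive factors and a non-predictive remainder, and they obtain a root-$T$ consistent, asymptotically normal slope estimator. The December 2026 revision of their paper establishes a functional central limit theorem, again for finite $K$.

In applications, a finite $K$ is likely to be read as an approximation. For principal components this reading is justified, because a growing number of components gives consistency and minimax rates (Hörmann & Kidziński, 2015; Imaizumi & Kato, 2018). This paper asks whether it is justified for predictive factors. If $K$ is infinite, or if the remainder is correlated with the factors, does it suffice to fit more factors?

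Our first result is negative. We construct a Gaussian model with infinitely many factors, no remainder and an analytic slope in which the estimation error stays bounded away from zero simultaneously for all numbers of factors. No selection rule can help, including one that knows the true slope.

Our second result identifies a condition under which the method works. Let $B$ be the slope operator, and let $\Gamma$ and $\Gamma_Y$ be the covariance operators of the regressor and the response. Consider the conditions $B=\Gamma^\mu G\,\Gamma_Y^{\nu}$ with $G$ bounded. The counterexample satisfies them for every $\mu$ and every $\nu<1/2$. At $\nu=1/2$, the unmodified estimator is minimax optimal for $0<\mu\le 1/2$, in both estimation and prediction and for slopes of any rank. We also give a rule for the number of factors that attains these rates up to an arbitrarily slowly growing factor. Under a finite factor structure, it selects $K$ with probability tending to one.

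The positive result does not come from estimating the population loadings well. Under the same condition, regression on the true loadings can diverge. What makes the method work is that the later sample loadings are dominated by noise. We show that their span, taken together with the earlier loadings, is as good as a principal component space up to constants.

Several strands of earlier work are related. Cho et al. (2013) regress on ten singular components in an example in which they estimate the rank to be four, but their asymptotic results concern the singular values and the rank. We know of no consistency result, positive or negative, for the slope when the number of these components grows. Moon and Weidner (2015) and Liao et al. (2026) show that a bounded number of surplus factors is harmless in panel models. Here, surplus factors change the probability limit. Functional partial least squares attains nearly optimal rates for a scalar response (Babii et al., 2024), but it uses Krylov spaces, which differ from the loading spaces considered here.

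Our counterexamples follow an idea of Seidman (1980), who showed that projection methods for ill-posed equations can fail with exact data. The additional difficulty is to show that the random loading spaces fail in every dimension at once. Our positive result is closest to the randomized range finder (Halko et al., 2011) and its use in regression (Lin & Cevher, 2018; Lacotte & Pilanci, 2020). In that literature the analyst draws a random subspace independently of the regression errors and typically adds a penalty. Here the subspace is generated by the regression errors themselves, is mixed with a signal of infinite rank, and is used without a penalty.

**Notations**

Let $H=L^2([0,1])$ and $(x\otimes y)w=\langle y,w\rangle x$. For an operator $A$, we write $\|A\|$ for the operator norm, $\|A\|_{\mathcal S}$ for the Hilbert–Schmidt norm, $s_l(A)$ for the $l$-th largest singular value and $A^\dagger$ for the Moore–Penrose inverse. For a projection $P$, let $P^\perp=I-P$. The order of self-adjoint operators is $\preceq$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. Unless stated otherwise, these depend only on the quantities $a$, $c_0$ and $\rho$ introduced below. "With high probability" means with probability tending to one as $T\to\infty$.

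## 2 Regression problem and factor estimator

We observe curves $(X_t,Y_t)$, $t=1,\dots,T$, that satisfy
$$
Y_t(r)=\alpha(r)+\int_0^1\beta(r,s)X_t(s)\,ds+u_t(r) \tag{1}
$$
with a square-integrable slope $\beta$. Define $(Bw)(s)=\int_0^1\beta(r,s)w(r)\,dr$, so that $Bw$ is the slope function in the regression of $\langle Y_t,w\rangle$ on $X_t$. Let $\Sigma$ be the covariance operator of $u_t$. Then $\Gamma_Y=B^*\Gamma B+\Sigma$, and the cross-covariance operator is $C=\Gamma B$. The descendingly ordered eigenpairs of $\Gamma$ and of $D=CC^*$ are $(\kappa_j,\phi_j)$ and $(\lambda_l,\psi_l)$. Put $K=\operatorname{rank}(C)\le\infty$.

Hats denote sample counterparts computed from demeaned data. Let $\widehat P_m$ be the projection on the loading space $\widehat S_m=\operatorname{span}(\widehat\psi_1,\dots,\widehat\psi_m)$, and define $P_m$ analogously from the $\psi_l$. The functional factor regression estimator with $m$ factors and its population version are
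$$
\widehat B_m=(\widehat P_m\widehat\Gamma\widehat P_m)^\dagger\widehat C,\qquad B_m=(P_m\Gamma P_m)^\dagger C. \tag{2}
$$
If $m$ exceeds the rank of $\widehat C$, we use all loadings with positive eigenvalue. The estimation error is $\|\widehat B_m-B\|_{\mathcal S}^2$, and the prediction error is $\|\Gamma^{1/2}(\widehat B_m-B)\|_{\mathcal S}^2$.

**Assumption 1 (Sampling).** For a constant $c_0\ge105$:

- (a) The process $(X_t,u_t)$ is strictly stationary, and its $\beta$-mixing coefficients satisfy $\sum_{h\ge1}\beta^{\rm mix}(h)^{1/4}\le c_0$.
- (b) $E[u_t\mid X_t,X_{t-1},u_{t-1},\dots]=0$ and $c_0^{-1}\Sigma\preceq E[u_t\otimes u_t\mid X_t]\preceq c_0\Sigma$.
- (c) For $V=X_t-E[X_t]$ and for $V=u_t$, we have $E\langle V,x\rangle^8\le c_0(E\langle V,x\rangle^2)^4$ for all $x\in H$.

**Assumption 2 (Spectra).** The $\phi_j$ form a basis of $H$, and $c_0^{-1}j^{-a}\le\kappa_j\le c_0j^{-a}$ for some $a\ge2$. The operator $\Sigma$ has infinite rank, and $\operatorname{tr}\Gamma_Y\le c_0$.

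Assumption 1 permits $X_t=Y_{t-1}$. Gaussian curves satisfy part (c) with the constant $105$, and Brownian motion corresponds to $a=2$. We require neither eigenvalue gaps nor a rate of decay for the eigenvalues of $\Sigma$. All proofs are in the Appendix.

### 2.1 Finite factor structure

**Lemma 1.** *Let Assumptions 1–2 hold and $K<\infty$. Then $\|\widehat B_K-B_K\|_{\mathcal S}=\mathcal O_P(T^{-1/2})$, and $B_K=B$ if and only if*
$$
\operatorname{Im}(B)\text{ is spanned by eigenfunctions of }\Gamma. \tag{3}
$$

For a single regressor, (3) is the content of the factor structure of Otto and Winter (2025), apart from their requirement that the $\lambda_l$ be distinct. Their Lemma 1 gives $\operatorname{Im}(B)\subseteq\operatorname{Im}(C)$, which implies (3). Conversely, under (3) the remainder $P_K^\perp X_t$ is uncorrelated with $P_KX_t$, $u_t$ and $Y_t$. Invariance conditions of this kind are familiar from predictor envelopes (Cook et al., 2013).

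Finite rank alone does not imply (3). If $X_t$ is a Brownian motion and $\beta\equiv1$, then $K=1$ and $\psi_1(s)$ is proportional to $s(2-s)$. The one-factor estimator then converges to $\frac{21}{17}s(2-s)$.

### 2.2 Infinite factor structure

Now suppose that the loadings with $\lambda_l>0$ form a basis of $H$. Then $X_t-E[X_t]$ is an infinite sum of factors times loadings. Every factor is correlated with the response, and the remainder is zero. The factor structure is therefore correctly specified with $K=\infty$.

**Theorem 1 (Inconsistency).** *For every $a\ge2$, there is a model with i.i.d. Gaussian observations that satisfies Assumptions 1–2 and has the following properties.*

- *(a) The loadings with $\lambda_l>0$ form a basis of $H$.*
- *(b) For all $\mu\ge0$ and $0\le\nu<1/2$, there is a bounded operator $G$ with $B=\Gamma^\mu G\,\Gamma_Y^\nu$.*
- *(c) For some $c>0$,*
$$
\lim_{T\to\infty}P\Big(\min_{m\ge0}\|\widehat B_m-B\|_{\mathcal S}\ge c\Big)=1 .
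$$

The two orthonormal bases used in the construction are arbitrary. With Fourier bases, the coefficients of $\beta$ decay geometrically, so the slope is analytic.

The failure has two sources. Up to a small multiple of $T^{1/(a+1)}$ factors, the estimated loading spaces nearly satisfy a linear constraint that the slope violates. Least squares meets this constraint by adding a high-frequency error whose norm does not shrink. With more factors, overfitting alone produces an error of constant size.

## 3 Slopes with noise-dominated factors

In the model of Theorem 1, infinitely many canonical correlations between $X_t$ and $Y_t$ equal $1/\sqrt2$. The next condition makes them decay, so that sampling noise eventually dominates the signal in $\widehat C$.

**Assumption 3 (Smoothness).** $B=\Gamma^\mu G\,\Gamma_Y^{1/2}$ with $\|G\|\le\rho$, for some $\mu\in[0,1/2]$ and $\rho>0$.

Equivalently, $\|\Gamma^{-\mu}Bw\|^2\le\rho^2\operatorname{Var}\langle Y_t,w\rangle$ for all $w\in H$. Thus all standardized linear functionals of the response have slopes in one smoothness ball. If $K<\infty$, the seminorms $\|\Gamma^{-\mu}Bw\|$ and $\|\Gamma^{1/2}Bw\|$ are equivalent whenever the first is finite. Assumption 3 then reduces to the usual source condition $\operatorname{Im}(B)\subseteq\operatorname{Im}(\Gamma^\mu)$, and it always holds with $\mu=0$.

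The assumption does not make the true loadings a good basis.

**Lemma 2.** *For every $a\ge2$, there is a model satisfying Assumptions 1–3 with $\mu=1/2$ in which $\|B_m-B\|_{\mathcal S}\gtrsim m^{a/2}/\log m$ for all $m\ge2$.*

The estimated loadings behave differently. We have
$$
\widehat C=\widehat\Gamma B+N,\qquad N=\frac1T\sum_{t=1}^T(X_t-\overline X)\otimes u_t . \tag{4}
$$
Each curve $Nw$ resembles a random draw with covariance proportional to $\Gamma$. Sufficiently many such draws cover the directions in which the regressor has large variance, provided that the signal does not displace them.

To state the required number of factors, put
$$
m^*=T^{1/(a+2a\mu+1)}
$$
and fix integers $M_T\to\infty$ with $M_T^3/T\to0$. Let $\mathcal M_T=\{m:\underline m_T\le m\le M_T\}$, where one of two cases applies:

- **Case (i).** $K<\infty$, and $\underline m_T\to\infty$ arbitrarily slowly.
- **Case (ii).** $K$ is arbitrary, and $\underline m_T=Lm^*$ for a sufficiently large constant $L=L(a,c_0,\rho)$.

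In case (ii), the probability statements below are uniform over all models that satisfy Assumptions 1–3 with the same constants.

## 4 Estimation

### 4.1 Loading space

**Theorem 2 (Loading space).** *Under Assumptions 1–3, with high probability, for all $m\in\mathcal M_T$ we have $\dim\widehat S_m=m$ and*

- *(a) $\langle\Gamma x,x\rangle\lesssim\kappa_m\|x\|^2$ for all $x\perp\widehat S_m$;*
- *(b) $\langle\Gamma x,x\rangle\gtrsim\kappa_m\|x\|^2$ for all $x\in\widehat S_m$.*

The span of the first $m$ principal components satisfies both inequalities with constant one. By the Courant–Fischer theorem, no $m$-dimensional space improves their order. Part (a) says that no direction of large variance is missed. Part (b) says that no direction of very small variance is included, which is why least squares needs no penalty.

### 4.2 Least squares estimator

**Theorem 3 (Least squares).** *Let Assumptions 1–3 hold.*

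*(a) With high probability, for all $m\in\mathcal M_T$,*
$$
\|\Gamma^{1/2}(\widehat B_m-B)\|_{\mathcal S}^2+\kappa_m\|\widehat B_m-B\|_{\mathcal S}^2\lesssim\kappa_m^2\|(\Gamma+\kappa_mI)^{-1/2}B\|_{\mathcal S}^2+\frac mT\lesssim\kappa_m^{1+2\mu}+\frac mT. \tag{5}
$$

*(b) If $\mu>0$ and $m=\lceil Lm^*\rceil$, then with high probability*
$$
\|\widehat B_m-B\|_{\mathcal S}^2\lesssim T^{-\frac{2a\mu}{a+2a\mu+1}},\qquad\|\Gamma^{1/2}(\widehat B_m-B)\|_{\mathcal S}^2\lesssim T^{-\frac{a+2a\mu}{a+2a\mu+1}}. \tag{6}
$$
*No estimator improves either rate uniformly over the models satisfying Assumptions 1–3.*

*(c) In case (i), suppose that $\mu=1/2$, that (3) fails, and that the eigenvalues of $\Sigma$ are of exact order $j^{-a'}$ for some $a'>1$. Then, with high probability and with constants depending on the model,*
$$
\|\Gamma^{1/2}(\widehat B_m-B)\|_{\mathcal S}^2\asymp\kappa_m^2+\frac mT\quad\text{for all }m\in\mathcal M_T .
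$$

The middle expression in (5) is the bias–variance bound of ridge regression with penalty $\kappa_m$. Part (c) shows that the estimator also saturates like ridge regression. Within $\mathcal M_T$, its prediction rate is then at best $T^{-2a/(2a+1)}$, however smooth the slope is. Together, Theorems 1 and 3 show that the exponent $1/2$ of $\Gamma_Y$ in Assumption 3 is sharp.

By dominated convergence, $\kappa_m\|(\Gamma+\kappa_mI)^{-1/2}B\|_{\mathcal S}^2\to0$. Hence every slope of finite rank is estimated consistently if $m\to\infty$ and $m^{a+1}/T\to0$. This covers the Brownian example, in which the correct number of factors gives the wrong limit.

### 4.3 Number of factors

By Lemma 1, estimating $K$ consistently is desirable under (3) and harmful otherwise. We therefore select $m$ by comparing fitted slopes, following the principle of Lepskii (1990). Let $M_T=\lfloor T^{1/3}/\log T\rfloor$, and take integers $\theta_T\to\infty$ with $\theta_T=T^{o(1)}$. Define $\widehat m$ as the smallest $m\ge0$ such that
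$$
\|(\widehat\Gamma+\widehat\kappa_kI)^{1/2}(\widehat B_m-\widehat B_k)\|_{\mathcal S}^2\le\frac{\theta_Tk}{T}\quad\text{for all integers }k\text{ with }\max(m,\theta_T)\le k\le M_T. \tag{7}
$$
The rule requires no knowledge of $a$, $\mu$, $\rho$ or $K$.

**Theorem 4 (Number of factors).** *Let Assumptions 1–2 hold.*

- *(a) If Assumption 3 holds with $\mu>0$, then with high probability $\widehat B_{\widehat m}$ satisfies (6) with both bounds multiplied by $\theta_T$.*
- *(b) If $K<\infty$ and (3) holds, then $P(\widehat m=K)\to1$.*
- *(c) If $K<\infty$ and (3) fails, then $P(\widehat m>K)\to1$.*

By part (b), every limit theorem for $\widehat B_K$ in a fixed model with a finite factor structure carries over to $\widehat B_{\widehat m}$. Parts (b) and (c) also give a specification test for slopes of finite rank. Reject (3) when $\widehat m$ exceeds a consistent estimator of $K$, such as the eigenvalue difference estimator of Otto and Winter (2025). Both error probabilities then tend to zero.

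## 5 Conclusion

A finite predictive factor structure cannot in general be treated as an approximation that improves as factors are added. With infinitely many factors, the estimator can fail for every choice of their number. Under Assumption 3 it is rate optimal, because sampling noise supplies directions that the population loadings lack. A single selection rule covers this case and the finite factor model.

We have treated one functional regressor, under moment and mixing conditions stronger than those of Otto and Winter (2025). Assumption 3 is sharp on the scale of powers of $\Gamma_Y$, but we do not claim that it is necessary for each individual slope. Separate loading spaces for several regressors, and confidence bands outside the finite factor model, remain open.

## References

Babii, A., Carrasco, M., & Tsafack, I. (2024). Functional partial least-squares: Optimal rates and adaptation. arXiv:2402.11134.

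Berbee, H. C. P. (1979). *Random walks with stationary increments and renewal theory*. Mathematisch Centrum.

Cho, H., Goude, Y., Brossat, X., & Yao, Q. (2013). Modeling and forecasting daily electricity load curves: A hybrid approach. *Journal of the American Statistical Association, 108*, 7–21.

Cook, R. D., Helland, I. S., & Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society B, 75*, 851–877.

Halko, N., Martinsson, P.-G., & Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review, 53*, 217–288.

Hall, P., & Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics, 35*, 70–91.

Hörmann, S., & Kidziński, Ł. (2015). A note on estimation in Hilbertian linear models. *Scandinavian Journal of Statistics, 42*, 43–62.

Imaizumi, M., & Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. *Journal of Multivariate Analysis, 163*, 15–36.

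Lacotte, J., & Pilanci, M. (2020). Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. arXiv:2012.07054.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications, 35*, 454–466.

Liao, Y., Tong, X., Wang, W., & Xiu, D. (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

Lin, J., & Cevher, V. (2018). Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces. arXiv:1803.04371.

Moon, H. R., & Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica, 83*, 1543–1579.

Natterer, F. (1977). Regularisierung schlecht gestellter Probleme durch Projektionsverfahren. *Numerische Mathematik, 28*, 329–341.

Otto, S., & Winter, L. (2025). Functional factor regression with an application to electricity price curve modeling. arXiv:2503.12611. Revised in December 2026 as *Estimation and inference in dynamic function-on-function linear regression*.

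Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM: Probability and Statistics, 1*, 35–61.

Seidman, T. I. (1980). Nonconvergence results for the application of least-squares estimation to ill-posed problems. *Journal of Optimization Theory and Applications, 30*, 535–547.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Yang, W., Müller, H.-G., & Stadtmüller, U. (2011). Functional singular component analysis. *Journal of the Royal Statistical Society B, 73*, 303–324.

## A Appendix

We may assume $E[X_t]=0$. Let $Q_k$ be the projection on $H_k=\operatorname{span}(\phi_1,\dots,\phi_k)$, and put $\Gamma_k=\Gamma+\kappa_kI$. Then $\|Q_k^\perp\Gamma_k^{1/2}\|^2\le2\kappa_k$ and $\operatorname{tr}(\Gamma\Gamma_k^{-1})\lesssim k$.

We use the coupling lemma of Berbee (1979). For a random element $V$ determined by $(X_t,u_t)$, it provides a copy $V'$ that is independent of the observations up to time $t-h$ and satisfies $P(V'\ne V)\le\beta^{\rm mix}(h)$. By Hölder's inequality, real variables $U$ and $V$ that are $h$ periods apart therefore satisfy $|\operatorname{Cov}(U,V)|\le2\beta^{\rm mix}(h)^{1/2}(EU^4\,EV^4)^{1/4}$. Applying this to coordinates and their products gives, for every bounded operator $A$,
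$$
E\|A\overline X\|^2\lesssim\frac{\operatorname{tr}(A\Gamma A^*)}{T},\quad E\|A\overline u\|^2\lesssim\frac{\operatorname{tr}(A\Sigma A^*)}{T},\quad E\|A(\widehat\Gamma-\Gamma)A^*\|_{\mathcal S}\lesssim\frac{\operatorname{tr}(A\Gamma A^*)}{\sqrt T}. \tag{8}
$$
Since the $X_t\otimes u_t$ are martingale differences, we also have $\|N\|_{\mathcal S}=\mathcal O_P(T^{-1/2})$.

### A.1 Proof of Lemma 1

By (4) and (8), both $\widehat\Gamma-\Gamma$ and $\widehat C-C$ are $\mathcal O_P(T^{-1/2})$ in Hilbert–Schmidt norm. Moreover,
$$
\|\widehat P_K^\perp C\|\le s_{K+1}(\widehat C)+\|\widehat C-C\|\le2\|\widehat C-C\|.
$$
With high probability $\widehat P_K$ has rank $K$, and then $\|\widehat P_K-P_K\|\le2\|\widehat C-C\|/s_K(C)$. The rate follows from the identity $\widehat B_K=(\widehat P_K\widehat\Gamma\widehat P_K+\widehat P_K^\perp)^{-1}\widehat P_K\widehat C$ and the bounded invertibility of $P_K\Gamma P_K+P_K^\perp$.

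The function $B_Kw$ is the projection of $Bw$ on $\operatorname{Im}(C)$ in the inner product $\langle\Gamma\cdot,\cdot\rangle$. Hence $B_K=B$ if and only if $\operatorname{Im}(B)\subseteq\Gamma\operatorname{Im}(B)$. Both spaces have dimension $K$, so this means that $\operatorname{Im}(B)$ is invariant under $\Gamma$, which is (3). ∎

### A.2 Proof of Theorem 1

**The model.** Let $(\phi_j)$ and $(e_l)$ be orthonormal bases, let $\kappa_j=j^{-a}$, and define
$$
\|x\|_*^2=\sum_{j\ge1}j^{1/2}\langle x,\phi_j\rangle^2,\qquad\mathcal L(x)=\sum_{j\ge2}j^{-1/2}\langle x,\phi_j\rangle .
$$
Then $\|x\|\le\|x\|_*$ and $|\mathcal L(x)|\le2\|x\|_*$. Choose $v_1=\phi_1,v_2,\dots$ so that $v_1,\dots,v_l$ span $H_{l+1}\cap\ker\mathcal L$ and the functions $\Gamma^{-1/2}v_l$ are orthonormal. Put $b_l=\Gamma^{-1}v_l$. Then $b_1=v_1$ and $\|v_l\|_*\le1$. Since $v_2$ is proportional to $\sqrt2\phi_2-\sqrt3\phi_3$, we have $\mathcal L(b_2)\ne0$.

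With independent standard normal variables $\xi_{jt}$ and $\eta_{lt}$, set
$$
X_t=\sum_j\kappa_j^{1/2}\xi_{jt}\phi_j,\qquad\zeta_{lt}=\langle X_t,b_l\rangle+\eta_{lt},\qquad Y_t=\sum_l2^{-l}\zeta_{lt}e_l .
$$
The $\zeta_{lt}$ are i.i.d. $\mathcal N(0,2)$, and
$$
B=\sum_l2^{-l}b_l\otimes e_l,\qquad C=\sum_l2^{-l}v_l\otimes e_l,\qquad\Gamma_Y=2\Sigma=2\sum_l4^{-l}e_l\otimes e_l .
$$
Assumptions 1–2 hold. A function orthogonal to all $v_l$ has first coefficient zero and the remaining coefficients proportional to $j^{-1/2}$, so it vanishes. This proves (a). Part (b) holds because $\|\Gamma^{-\mu}b_l\|\le\kappa_{l+1}^{-\mu-1/2}$ grows polynomially, while $2^{-l(1-2\nu)}$ decays geometrically.

**Step 1: Preliminary bounds.** Constants in this proof depend only on $a$. Fix a small $\epsilon\in(0,1)$, and put $k=\lfloor(\epsilon^2T)^{1/(a+1)}\rfloor$ and $n=48k$. Then $k/(T\kappa_k)$ is at most $\epsilon^2$ and converges to $\epsilon^2$.

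Let $\widehat v_l$ and $g_l$ be the sample covariances of $X_t$ with $\zeta_{lt}$ and with $\eta_{lt}$. Thus $\widehat C=\sum_l2^{-l}\widehat v_l\otimes e_l$ and $\widehat v_l=\widehat\Gamma b_l+g_l$. With high probability,
$$
\|\widehat v_l\|_*\le2l\ \text{ for all }l,\qquad\sum_{l\le2n}\|\widehat v_l-v_l\|_*^2\lesssim\epsilon^2\kappa_n. \tag{9}
$$
The first bound follows from $E\|\widehat v_l-v_l\|_*^2\lesssim1/T$, Markov's inequality and a union bound.

For the second, fix $j$ and rotate $(\zeta_{1t},\dots,\zeta_{2n,t})$ so that at most one coordinate is correlated with $\xi_{jt}$. Given the series $\xi_j$, its other $2n-1$ sample covariances are i.i.d. centered normal, with variance $2/T$ times the sample variance of $\xi_j$. Hence $T(2n\kappa_j)^{-1}\sum_{l\le2n}\langle\widehat v_l-v_l,\phi_j\rangle^2\to2$ in $L^1$, uniformly in $j$. Summing with the summable weights $j^{1/2}\kappa_j$ gives a bound of order $n/T\lesssim\epsilon^2\kappa_n$.

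Let $m\le n$, and write $|y|$ for the Euclidean norm. We have $\|\sum_{l\le2m}y_lv_l\|\ge\kappa_{2m+1}^{1/2}|y|$. For small $\epsilon$, (9) therefore gives
$$
\Big\|\sum_{l\le2m}y_l\widehat v_l\Big\|\gtrsim\kappa_m^{1/2}|y|,\qquad s_m(\widehat C)\gtrsim2^{-m}\kappa_m^{1/2},\qquad s_{m+1}(\widehat C)\lesssim m2^{-m}. \tag{10}
$$
Since $\sum_{l\le m/2}y_l\widehat v_l=\widehat Cw$ for some $w$ with $\|w\|\le2^{m/2}|y|$, it follows that
$$
\Big\|\widehat P_m^\perp\sum_{l\le m/2}y_l\widehat v_l\Big\|\lesssim m2^{-m/2}|y|. \tag{11}
$$

For every $m$, the error $h_{im}=2^i(\widehat B_m-B)e_i$ minimizes
$$
J_i(h)=\langle\widehat\Gamma h,h\rangle-2\langle g_i,h\rangle\quad\text{over }h\in\widehat S_m-b_i .
$$
By (8), $\|\Gamma_k^{-1/2}(\widehat\Gamma-\Gamma)\Gamma_k^{-1/2}\|\le1/2$ with high probability. Given the series $\eta_i$, the variable $T\|\Gamma_k^{-1/2}g_i\|^2$ is the sample variance of $\eta_i$ times a weighted sum of independent $\chi_1^2$ variables. The weights $\kappa_j/(\kappa_j+\kappa_k)$ are at most one and sum to at most $2k$, so this variable is at most $3k$ with high probability. Consequently, for $i=1,2$ and all $h$,
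$$
\tfrac14\|\Gamma_k^{1/2}h\|^2-\kappa_k\|h\|^2-\frac{12k}T\le J_i(h)\le3\|\Gamma_k^{1/2}h\|^2+\frac{3k}T. \tag{12}
$$

**Step 2: At most $n$ factors.** Let $m_0$ be a large constant. For $m<m_0$, the rank of $\widehat B_m$ gives $\|\widehat B_m-B\|_{\mathcal S}\ge s_{m_0}(B)>0$. Now let $m_0\le m\le n$, write $h=h_{2m}$ for the error with $i=2$, and suppose that $\|h\|\le1$.

We first bound $\|\Gamma^{1/2}h\|$ by constructing a competitor. Put $p=\lfloor m/4\rfloor$ and $q=\sum_{p<j\le2p}j^{-1/2}\phi_j$, so that $\mathcal L(q)=\|q\|^2\in[1/2,1]$. For $z\in H_p$, the function $z-\mathcal L(z)q/\mathcal L(q)$ lies in $H_{2p}\cap\ker\mathcal L$ and has norm $\lesssim\|z\|_*$. It therefore equals $\sum_{l<2p}y_l(z)v_l$ with $|y(z)|\lesssim\kappa_m^{-1/2}\|z\|_*$.

By (9), the linear map $z\mapsto Q_p\sum_ly_l(z)\widehat v_l$ differs from the identity on $(H_p,\|\cdot\|_*)$ by $O(\epsilon)$. For small $\epsilon$, it has an inverse of norm at most two. Applying the inverse to $b_2$ yields a function $x'=\sum_{l\le m/2}y_l\widehat v_l$ with
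$$
Q_px'=b_2,\qquad\|x'\|\lesssim1,\qquad|y|\lesssim\kappa_m^{-1/2}.
$$
Since $\kappa_k+\kappa_p\lesssim\kappa_m$, (11) gives $\|\Gamma_k^{1/2}(\widehat P_mx'-b_2)\|^2\lesssim\kappa_m$. The minimality of $h$ and (12) now imply
$$
\|\Gamma^{1/2}h\|^2\lesssim\kappa_m. \tag{13}
$$

Next, $x=b_2+h$ lies in $\widehat S_m$. By (10), $x=\widehat Cw=\sum_l2^{-l}\langle w,e_l\rangle\widehat v_l$ with $\|w\|\lesssim2^m\kappa_m^{-1/2}$. By (9), the terms with $l>2m$ have total $\|\cdot\|_*$-norm $\lesssim m2^{-m}\kappa_m^{-1/2}$. By (10), the coefficients of the other terms have Euclidean norm $\lesssim\kappa_m^{-1/2}$. Because $\mathcal L(Q_{2m+1}v_l)=0$ for $l\le2m$, (9) gives
$$
|\mathcal L(Q_{2m+1}x)|\lesssim\epsilon+m2^{-m}\kappa_m^{-1/2}.
$$
Fix $\epsilon$ and $m_0$ so that the left side is at most $|\mathcal L(b_2)|/2$. For $\vartheta\in(0,1)$, split the sum defining $\mathcal L(Q_{2m+1}h)$ at $j=\vartheta m$. The Cauchy–Schwarz inequality yields
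$$
\tfrac12|\mathcal L(b_2)|\le|\mathcal L(Q_{2m+1}h)|\le(\vartheta m)^{a/2}\|\Gamma^{1/2}h\|+\big(1+\log(3/\vartheta)\big)^{1/2}\|h\|.
$$
By (13), the first term on the right is $\lesssim\vartheta^{a/2}$. A small fixed $\vartheta$ therefore gives $\|h\|\gtrsim1$, uniformly in $m$.

**Step 3: More than $n$ factors.** Let $V=\operatorname{span}(\widehat v_2,\dots,\widehat v_{n/2})$. For $z=\sum_ly_l\widehat v_l\in V$, the number $\|z\|^2$ is the sample covariance of $\langle X_t,z\rangle$ and $\sum_ly_l\zeta_{lt}$. By (10) and the Cauchy–Schwarz inequality, uniformly in $y$,
$$
\kappa_n|y|^2\lesssim\|z\|^2\le\|\widehat\Gamma^{1/2}z\|\,|y|\,\mathcal O_P(\sqrt n). \tag{14}
$$
Thus, with high probability, $V$ has dimension $n/2-1$ and $\widehat\Gamma$ is positive definite on it.

Let $z$ minimize $J_1$ over $V$. The pair $(V,\widehat\Gamma)$ is determined by the regressors and the series $\eta_l$ with $l\ge2$. Given these, $g_1\sim\mathcal N(0,\widehat\Gamma/T)$, so
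$$
-TJ_1(z)=T\|\widehat\Gamma^{1/2}z\|^2\sim\chi^2_{n/2-1}.
$$
By (14), the coefficients of $z$ are polynomially bounded in probability. By (11) and $b_1=v_1$, we obtain $\widehat P_n(\widehat v_1+z)=b_1+z+z'$ with $\|z'\|=\mathcal O_P(T^{-1/2})$.

The spaces $\widehat S_m$ are nested. Hence, with high probability, all $m\ge n$ satisfy
$$
J_1(h_{1m})\le J_1(z+z')=J_1(z)+\mathcal O_P(\sqrt n/T)\le-\frac n{3T}=-\frac{16k}T.
$$
Then (12) gives $\|h_{1m}\|^2\ge4k/(T\kappa_k)\ge\epsilon^2$ for large $T$. Together with Step 2, this proves (c). ∎

### A.3 Proof of Lemma 2

Take i.i.d. Gaussian observations with $\kappa_j=j^{-a}$ and $\Sigma=\sum_l4^{-l}e_l\otimes e_l$. Let $\ell=\sum_j(\kappa_j/j)^{1/2}\phi_j$, and choose orthonormal functions such that $\psi_1,\dots,\psi_m$ span $H_{m+1}\cap\ell^\perp$ for every $m$. Put $B=\sum_l4^{-l}\Gamma^{-1}\psi_l\otimes e_l$. Then the $\psi_l$ are the ordered loadings. Assumption 3 holds because
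$$
\|\Gamma^{-1/2}Bw\|\le\sum_l4^{-l}\kappa_{l+1}^{-3/2}|\langle w,e_l\rangle|\lesssim\|\Sigma^{1/2}w\|\le\|\Gamma_Y^{1/2}w\|.
$$

The function $b=Be_1$ lies in $H_2$, and $\langle\ell,b\rangle\ne0$ because $\kappa_1\ne\kappa_2$. The function $g=\Gamma^{-1}Q_{m+1}\ell$ is orthogonal to $\psi_1,\dots,\psi_m$ in the inner product $\langle\Gamma\cdot,\cdot\rangle$. Therefore $(B-B_m)e_1=\langle\ell,b\rangle g/\langle\ell,g\rangle$. Finally,
$$
\|g\|^2=\sum_{j\le m+1}j^{a-1}\asymp m^a,\qquad\langle\ell,g\rangle=\sum_{j\le m+1}j^{-1}\asymp\log m,
$$
which proves the claim. ∎

### A.4 Proof of Theorem 2

The proof rests on three lemmas. The first applies the dependent Lindeberg method of Rio (1995) to singular values.

**Lemma 3.** *Let $V_t$ be a finite matrix obtained from $X_t\otimes u_t$ by a fixed bounded linear map. Let $W$ be centered Gaussian with the covariance of $V_t$. Let $\varphi$ be smooth, even and constant outside a compact set, and put $f(M)=\sum_i\varphi(s_i(M))$. Then*
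$$
\Big|Ef\Big(T^{-1/2}\sum_{t=1}^TV_t\Big)-Ef(W)\Big|\lesssim T^{-1/2}\big(E\|V_1\|_{\mathcal S}^4\big)^{3/4},
$$
*with a constant that depends only on $\varphi$ and $c_0$.*

*Proof.* Subtracting a constant, assume that $\varphi$ has compact support. Up to an additive constant, $2f(M)=\operatorname{tr}\varphi(\mathcal H)$ with $\mathcal H=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$. By Duhamel's formula, a third directional derivative of $\operatorname{tr}e^{i\omega\mathcal H}$ is $(i\omega)^3$ times an average of traces of products of the three directions with unitary matrices. Each such trace is bounded by the product of the Hilbert–Schmidt norms of the directions. Fourier inversion then bounds the third derivative of $f$ independently of the dimensions.

Write $\gamma=(E\|V_1\|_{\mathcal S}^4)^{3/4}$. Let $W_t$ be i.i.d. copies of $W$, independent of the data, and put
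$$
Z_t=T^{-1/2}\sum_{i\le t}V_i,\qquad f_t(M)=Ef\Big(M+T^{-1/2}\sum_{t<i\le T}W_i\Big).
$$
The difference to be bounded is $\sum_tE[f_t(Z_{t-1}+V_t/\sqrt T)-f_t(Z_{t-1}+W_t/\sqrt T)]$. Expand each term around $Z_{t-1}$. The first-order terms vanish by Assumption 1(b), and each third-order remainder is $\lesssim\gamma T^{-3/2}$.

For the second-order terms, write
$$
f_t''(Z_{t-1})=f_t''(0)+\sum_{h=1}^{t-1}\Delta_h,\qquad\Delta_h=f_t''(Z_{t-h})-f_t''(Z_{t-h-1}).
$$
The nonrandom part cancels because the covariances agree. The bilinear form $\Delta_h$ is known at time $t-h$ and has norm $\lesssim\|V_{t-h}\|_{\mathcal S}/\sqrt T$. With Berbee's copy $V_t'$, Hölder's inequality gives
$$
|E[\Delta_h(V_t,V_t)-\Delta_h(W_t,W_t)]|=|E[\Delta_h(V_t,V_t)-\Delta_h(V_t',V_t')]|\lesssim\gamma T^{-1/2}\beta^{\rm mix}(h)^{1/4}.
$$
Multiply by $1/(2T)$ and sum over $h$ and $t$. ∎

**Lemma 4.** *Let $A_1,A_2$ be bounded nonrandom operators such that $\Lambda_1=A_1\Gamma A_1^*$ and $\Lambda_2=A_2\Sigma A_2^*$ have norm at most $1$ and trace at most $p$, where $p\ge1$. Put $Z=(T/p)^{1/2}A_1NA_2^*$. There is an integer $c_1=c_1(c_0)$ such that each of the following statements fails with probability $\lesssim p^{-1}+(p^3/T)^{1/2}$.*

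- *(a) $\|Z\|\le c_1$. If $\operatorname{tr}\Lambda_2\le1$, then also $\|Z\|_{\mathcal S}\le c_1$.*
- *(b) If one of the $\Lambda_i$ is a projection of rank $n\le p/c_1$ and the other has trace at least $p/2$, then $s_n(Z)\ge1/c_1$.*

*Proof.* By (8), demeaning contributes a term with expected norm $\lesssim(p/T)^{1/2}$. By Markov's inequality, we may therefore replace $Z$ by $T^{-1/2}\sum_tV_t$ with $V_t=p^{-1/2}A_1X_t\otimes A_2u_t$. Assumption 1(c) and Minkowski's inequality give $E\|V_t\|_{\mathcal S}^4\lesssim p^2$, so the error in Lemma 3 is $\lesssim(p^3/T)^{1/2}$.

It suffices to treat finite compressions. For (a), pass to the monotone limit. For (b), keep the projection intact and compress the other side while retaining trace at least $p/3$.

Conditioning on $X_t$ in Assumption 1(b) shows that, for every matrix $M$, the variance of $\operatorname{tr}(M^*W)$ lies within a factor $c_0$ of $p^{-1}\|\Lambda_1^{1/2}M\Lambda_2^{1/2}\|_{\mathcal S}^2$. Gaussian concentration thus bounds each one-sided deviation of size $r$ of a 1-Lipschitz function of $W$ by $e^{-pr^2/(2c_0)}$, and its variance by $c_0/p$.

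For a standard Gaussian matrix $W_0$, Proposition 10.1 of Halko et al. (2011) states that $E\|RW_0R'\|\le\|R\|\|R'\|_{\mathcal S}+\|R\|_{\mathcal S}\|R'\|$. Covariance domination and Jensen's inequality give $E\|W\|\le2\sqrt{c_0}$, so $P(\|W\|>3\sqrt{c_0})\le e^{-p/2}$.

For (a), take $0\le\varphi\le1$ equal to zero on $[0,3\sqrt{c_0}]$ and to one on $[4\sqrt{c_0},\infty)$. Then
$$
Ef(W)\le E\big[\|W\|_{\mathcal S}^2\,1\{\|W\|>3\sqrt{c_0}\}\big]\lesssim pe^{-p/4},
$$
and Lemma 3 bounds $P(\|Z\|>4\sqrt{c_0})\le Ef(Z)$. If $\operatorname{tr}\Lambda_2\le1$, then $E\|W\|_{\mathcal S}^2\le c_0$, and the same argument applies to $V_t$ arranged as a single column.

For (b), suppose that $\Lambda_1$ is the projection; the other case is symmetric. Put $r=1/(8\sqrt{c_0})$. Each unit vector $x\in\operatorname{Im}(\Lambda_1)$ satisfies $E\|W^*x\|^2\ge1/(3c_0)$. For large $p$, this gives $E\|W^*x\|\ge4r$ and hence $P(\|W^*x\|<3r)\le e^{-pr^2/(2c_0)}$. The unit sphere has a net of mesh $r/(3\sqrt{c_0})$ with at most $(1+48c_0)^n$ points. If $c_1$ is large, a union bound shows that $P(s_n(W)<2r)$ is exponentially small in $p$.

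Now take $0\le\varphi\le1$ equal to one on $[0,r]$ and to zero on $[2r,\infty)$. Then $Ef(W)\le nP(s_n(W)<2r)$, and Lemma 3 bounds $P(s_n(Z)\le r)$. For bounded $p$, the assertion is trivial. ∎

For the third lemma, define $\tau_k>0$ by $\operatorname{tr}\big(\Sigma(\Sigma+\tau_kI)^{-1}\big)=k$. This is possible because $\Sigma$ has infinite rank, and $\tau_k$ decreases to zero. Put $\Sigma_k=\Sigma+\tau_kI$ and
$$
\omega_k=\Big(\frac{k\tau_k}T\Big)^{1/2},\qquad|w|_k=\Big(\frac kT\Big)^{1/2}\|\Sigma_k^{1/2}w\|,\qquad[w]_k=\|\Gamma^{1/2}Bw\|+|w|_k .
$$
For $k\le n\le T$, we have $\|\Gamma_Y^{1/2}w\|\le(T/k)^{1/2}[w]_k$ and $[w]_n\le(n/k)^{1/2}[w]_k$.

Let $U_k$ be the spectral projection of $\Sigma$ for the eigenvalues above $\tau_k$. Its rank is less than $2k$, and $|w|_k\le\sqrt2\,\omega_k\|w\|$ on its kernel. Finally, let $A_k=\Gamma^{-1/2}(Q_{(2c_1+1)k}-Q_k)$, so that $\|A_k\Gamma_k^{1/2}\|\lesssim1$.

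**Lemma 5.** *Fix a sufficiently small $\epsilon>0$ and any $L'<\infty$. In case (ii), let $L$ be sufficiently large given $\epsilon$. With high probability, the following bounds hold for all $x,w\in H$ and all powers of two $k\in[\underline m_T/8,\,L'M_T]$. The implicit constants do not depend on $\epsilon$ or $L'$.*

- *(a) $\|\Gamma_k^{-1/2}(\widehat\Gamma-\Gamma)\Gamma_k^{-1/2}\|\le\epsilon$ and $\|\Gamma_k^{-1/2}N\|_{\mathcal S}^2\lesssim k/T$.*
- *(b) $\|\Gamma_k^{-1/2}(\widehat C-C)w\|\lesssim|w|_k+\epsilon[w]_k$, and hence $\|\Gamma_k^{-1/2}\widehat Cw\|\lesssim[w]_k$.*
- *(c) $\omega_k\|\Gamma_k^{1/2}x\|\lesssim\|\widehat C^*x\|+\omega_k\kappa_k^{1/2}\|x\|$.*
- *(d) $|w|_k\lesssim\|A_k\widehat Cw\|+\omega_k\|w\|+\epsilon[w]_k$.*
- *(e) $[w]_k\lesssim\|\Gamma_k^{-1/2}\widehat Cw\|+\omega_k\|w\|$.*
- *(f) $s_{4k}(\widehat C)\lesssim\omega_k\kappa_k^{1/2}$.*

*Proof.* By (8), the first norm in (a) is at most $\delta_k=k^{5/4}T^{-1/2}$, except with probability $\lesssim k^{-1/4}$. Below we apply Lemma 4 four times for each $k$, always with $p\asymp k$. Summed over powers of two, the total failure probability is $\lesssim\underline m_T^{-1/4}+((L'M_T)^3/T)^{1/2}\to0$.

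**Parts (a) and (b).** We have $\delta_k\to0$ uniformly. Lemma 4(a) with $A_1=\Gamma_k^{-1/2}$ and $A_2=c_0^{-1/2}I$ completes (a). With $A_2=\Sigma_k^{-1/2}$, it gives
$$
\|\Gamma_k^{-1/2}Nw\|\lesssim|w|_k. \tag{15}
$$
We also claim that, for large $T$,
$$
\|\Gamma_k^{-1/2}(\widehat\Gamma-\Gamma)Bw\|\le\epsilon[w]_k,\qquad\|Q_{k/2}^\perp\Gamma^{1/2}Bw\|\le\epsilon[w]_k. \tag{16}
$$
The first norm is at most $\delta_k(\|\Gamma^{1/2}Bw\|+\kappa_k^{1/2}\|Bw\|)$. Assumption 3 gives $\|Bw\|\lesssim(T/k)^{1/2}[w]_k$. Since $a\ge2$, the first norm is $\lesssim(\delta_k+k^{-1/4})[w]_k$.

In case (i), $\|Bw\|\le c_B\|\Gamma^{1/2}Bw\|$ for some $c_B<\infty$, so the second norm is at most $c_B\kappa_{k/2}^{1/2}[w]_k$. In case (ii), it is at most
$$
\rho\,\kappa_{k/2}^{\mu+1/2}(T/k)^{1/2}[w]_k\lesssim(m^*/k)^{(a+2a\mu+1)/2}[w]_k ,
$$
and the last factor in front of $[w]_k$ is small when $L$ is large. This proves (16). Part (b) follows from (4), (15) and (16).

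**Part (c).** The space $F=\ker(Q_{k/2}B)$ has codimension at most $k/2$. For $w\in F$ and $\epsilon\le1/2$, (16) gives
$$
[w]_k\le2|w|_k,\qquad\|\Gamma_k^{-1/2}\widehat\Gamma Bw\|\le4\epsilon|w|_k. \tag{17}
$$
Let $\Pi$ be the projection on $\Sigma_k^{1/2}F$, and take $A_2=\Pi\Sigma_k^{-1/2}$. Then $\operatorname{tr}\Lambda_2\in[k/2,k]$ and $\operatorname{Im}(A_2^*)\subseteq F$. Take $p=k$, $n=\lfloor k/c_1\rfloor$ and $A_1=\Gamma^{-1/2}Q_n$. Lemma 4(b) and the adjoint forms of (15) and (17) yield
$$
\begin{aligned}
\|A_2N^*Q_nx\|&\gtrsim(k/T)^{1/2}\|\Gamma^{1/2}Q_nx\|,\\
\|A_2N^*Q_n^\perp x\|&\lesssim(k/T)^{1/2}\kappa_k^{1/2}\|x\|,\\
\|A_2B^*\widehat\Gamma x\|&\le4\epsilon(k/T)^{1/2}\|\Gamma_k^{1/2}x\|.
\end{aligned}
$$
Combine these with (4) and $\|\Gamma_k^{1/2}x\|\lesssim\|\Gamma^{1/2}Q_nx\|+\kappa_k^{1/2}\|x\|$, and absorb the term containing $\epsilon$. This gives
$$
(k/T)^{1/2}\|\Gamma_k^{1/2}x\|\lesssim\|A_2\widehat C^*x\|+(k/T)^{1/2}\kappa_k^{1/2}\|x\|.
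$$
Since $\|A_2\|\le\tau_k^{-1/2}$, part (c) follows.

**Part (d).** Apply Lemma 4(b) with $A_1=A_k$, $A_2=\Sigma^{-1/2}U_k$ and $p=2c_1k$. Then
$$
|w|_k\le(k/T)^{1/2}\|\Sigma^{1/2}U_kw\|+\sqrt2\,\omega_k\|w\|\lesssim\|A_kNU_kw\|+\omega_k\|w\|.
$$
Insert $NU_kw=\widehat Cw-\Gamma Bw-(\widehat\Gamma-\Gamma)Bw-NU_k^\perp w$. After multiplication by $A_k$, the second and third terms are $\lesssim\epsilon[w]_k$ by (16). The fourth is $\lesssim\omega_k\|w\|$ by (15).

**Part (e).** Splitting at $Q_k$ and using (16) gives $\|\Gamma^{1/2}Bw\|\le\sqrt2\|\Gamma_k^{-1/2}Cw\|+\epsilon[w]_k$. Apply (b) and (d), and absorb the terms containing $\epsilon$.

**Part (f).** Let $\Pi'$ be the projection on $F\cap\ker U_k$, which has codimension less than $5k/2$. Then $\widehat C-Q_k^\perp\widehat C\Pi'$ has rank less than $4k$. By (b) and (17), $\|Q_k^\perp\widehat C\Pi'\|\lesssim\omega_k\kappa_k^{1/2}$. ∎

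*Proof of Theorem 2.* **Part (a).** Choose a power of two $k\in(m/8,m/4]$. For $x\perp\widehat S_m$, we have $\|\widehat C^*x\|\le s_{4k}(\widehat C)\|x\|$. Lemma 5(c) and (f) give the assertion.

**Part (b).** Choose a power of two $k\in[L_1m,2L_1m)$ for a large constant $L_1$. For unit vectors $x\in H_m$, Lemma 5(c) gives $\omega_k\kappa_m^{1/2}\lesssim\|\widehat C^*x\|+\omega_k\kappa_k^{1/2}$. Since $\kappa_m/\kappa_k\asymp L_1^a$, a sufficiently large $L_1$ yields
$$
s_m(\widehat C)\ge\omega_k\kappa_k^{1/2}>0. \tag{18}
$$
Every $x\in\widehat S_m$ therefore equals $\widehat Cw$ for some $w$ with $\omega_k\|w\|\le\kappa_k^{-1/2}\|x\|$. Lemma 5(e) gives $[w]_k\lesssim\kappa_k^{-1/2}\|x\|$.

For $n=Rk$, with $R$ a power of two, Lemma 5(b) now implies
$$
\|Q_n^\perp x\|\lesssim\kappa_n^{1/2}[w]_n\le(R\kappa_n)^{1/2}[w]_k\lesssim R^{(1-a)/2}\|x\|.
$$
Fix $R$ so that $\|Q_n^\perp x\|\le\|x\|/2$. Then $\langle\Gamma x,x\rangle\ge\frac34\kappa_n\|x\|^2\gtrsim\kappa_m\|x\|^2$. ∎

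### A.5 Proof of Theorem 3

**Part (a).** We use the stability and duality arguments of projection methods (see Natterer, 1977). Lemma 5(a) extends to every $m\in\mathcal M_T$ by taking a power of two $k\in[m,2m)$. For small $\epsilon$, it combines with Theorem 2(b) to give $\widehat\Gamma\preceq2\Gamma_m$ and
$$
\langle\widehat\Gamma x,x\rangle\gtrsim\langle\Gamma_mx,x\rangle\quad\text{for }x\in\widehat S_m .
$$
Thus $A=(\widehat P_m\widehat\Gamma\widehat P_m)^\dagger$ satisfies $\|\Gamma_m^{1/2}A\Gamma_m^{1/2}\|\lesssim1$. For every operator $B'$ with image in $\widehat S_m$, we have $\widehat B_m-B'=A\big(\widehat\Gamma(B-B')+N\big)$. Hence
$$
\|\Gamma_m^{1/2}(\widehat B_m-B')\|_{\mathcal S}^2\lesssim\|\Gamma_m^{1/2}(B-B')\|_{\mathcal S}^2+m/T. \tag{19}
$$

Let $\Pi$ be the projection on $\Gamma_m^{1/2}\widehat S_m$. If $\Pi y=0$, then $\Gamma_m^{1/2}y\perp\widehat S_m$, and Theorem 2(a) gives
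$$
\|\Gamma_my\|^2\lesssim\kappa_m\langle\Gamma_my,y\rangle\le\kappa_m\|\Gamma_my\|\|y\|.
$$
Therefore $\|\Pi^\perp\Gamma_m\|\lesssim\kappa_m$. The choice $B'=\Gamma_m^{-1/2}\Pi\Gamma_m^{1/2}B$ yields
$$
\|\Gamma_m^{1/2}(B-B')\|_{\mathcal S}\lesssim\kappa_m\|\Gamma_m^{-1/2}B\|_{\mathcal S}. \tag{20}
$$
The left side of (5) equals $\|\Gamma_m^{1/2}(\widehat B_m-B)\|_{\mathcal S}^2$, so (19) and (20) prove the first inequality. The second follows from $\kappa_m/(\kappa_j+\kappa_m)\le(\kappa_m/\kappa_j)^{2\mu}$ and $\|\Gamma^{-\mu}B\|_{\mathcal S}^2\le\rho^2c_0$.

**Part (b).** Since $a+2a\mu+1>3$, we can take $M_T=\lceil Lm^*\rceil$, and (6) follows from (5).

The lower bound is a standard reduction to a scalar response (compare Hall & Horowitz, 2007). Take i.i.d. Gaussian data with $\kappa_j=j^{-a}$ and $\Sigma=\sum_l4^{-l}e_l\otimes e_l$. For $n=\lfloor m^*\rfloor$ and $z\in\{0,1\}^n$, put
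$$
B^{(z)}=\delta T^{-1/2}\sum_{j=1}^nz_j\kappa_{n+j}^{-1/2}\,\phi_{n+j}\otimes e_1 .
$$
For a small fixed $\delta>0$, these models satisfy Assumptions 1–3. Their pairwise Kullback–Leibler divergences are at most $2\delta^2n$.

By the Varshamov–Gilbert bound, there are at least $2^{n/8}$ vectors $z$ that differ pairwise in at least $n/8$ coordinates. The corresponding slopes have squared distances at least $\delta^2n/(8T)$ in prediction norm and $\delta^2n/(8T\kappa_n)$ in Hilbert–Schmidt norm. These are the orders in (6). For small $\delta$, Fano's inequality shows that every estimator makes an error of the respective order, under one of these models, with probability bounded away from zero (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

**Part (c).** The upper bound is (5). Constants may now depend on the model. In case (i), the number $\epsilon$ in Lemma 5 can be taken arbitrarily small. The eigenvalue condition gives $\tau_k\asymp k^{-a'}$.

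*The term $\kappa_m^2$.* Since (3) fails, there is a unit vector $v$ with $b=Bv\notin\operatorname{Im}(C)$. Choose $\ell\perp\operatorname{Im}(C)$ with $\langle\ell,b\rangle=1$. Put $x=\widehat B_mv$, and suppose that $\|\Gamma^{1/2}(x-b)\|\le\delta\kappa_m$ for some $\delta\le1$.

By (20), $\|\Gamma_m^{1/2}(B'v-b)\|\lesssim\kappa_m$. Theorem 2(b), applied to $x-B'v$, then gives $\|x-b\|\lesssim\kappa_m^{1/2}$. Hence $\langle\ell,x\rangle\ge1/2$ for large $T$, and $\|\Gamma_k^{-1/2}x\|\lesssim1$ for the index $k$ in (18).

Write $x=\widehat Cw$ with $w=\widehat C^*y$ and $y\in\widehat S_m$. By (18) and Lemma 5(c), $\omega_k\|\Gamma_k^{1/2}y\|\lesssim\|w\|$. Therefore $\|w\|^2=\langle x,y\rangle\lesssim\|w\|/\omega_k$. This gives $\omega_k\|w\|\lesssim1$ and, by Lemma 5(e), $[w]_k\lesssim1$.

For $n=Rk$, with $R$ a power of two, Lemma 5(b) and (d) give
$$
\tfrac12\le\langle\ell,(\widehat C-C)w\rangle\lesssim\|A_nx\|+\frac{\omega_n}{\omega_k}+\epsilon\sqrt R\lesssim\|Q_n^\perp\Gamma^{-1/2}b\|+\delta R^a+R^{(1-a')/2}+\epsilon\sqrt R .
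$$
The first term on the right tends to zero. Choosing $R$ large and then $\delta$ and $\epsilon$ small gives a contradiction. So the prediction error is $\gtrsim\kappa_m^2$.

*The term $m/T$.* Choose a unit vector $e\in\ker B$ with $\Sigma e\ne0$, and a power of two $k\in[m,2m)$. Then $[e]_k=|e|_k\asymp(k/T)^{1/2}$ and $\omega_k=o((k/T)^{1/2})$. Lemma 5(d) gives
$$
\|Q_m^\perp\widehat Ce\|\gtrsim(m\kappa_m/T)^{1/2}.
$$
For $x=\widehat B_me=(\widehat B_m-B)e$, the normal equations imply $\widehat Ce=\widehat\Gamma x-\widehat P_m^\perp\widehat\Gamma x+\widehat P_m^\perp\widehat Ce$. The last term is $o((m\kappa_m/T)^{1/2})$ by Lemma 5(f). By Theorem 2 and $\widehat\Gamma\preceq2\Gamma_m$,
$$
\|Q_m^\perp\widehat\Gamma x\|+\|\widehat P_m^\perp\widehat\Gamma x\|\lesssim\kappa_m^{1/2}\|\Gamma_m^{1/2}x\|\lesssim\kappa_m^{1/2}\|\Gamma^{1/2}x\|.
$$
Hence $\|\Gamma^{1/2}x\|^2\gtrsim m/T$. ∎

### A.6 Proof of Theorem 4

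For $k\in\mathcal M_T$, Lemma 5(a) gives $-\epsilon\Gamma_k\preceq\widehat\Gamma-\Gamma\preceq\epsilon\Gamma_k$. By the Courant–Fischer theorem, $|\widehat\kappa_k-\kappa_k|\le2\epsilon\kappa_k$. We may therefore replace $\widehat\Gamma+\widehat\kappa_kI$ in (7) by $\Gamma_k$, at the cost of a factor of two.

**Part (a).** Use case (ii). The integer $m_1=\lceil Lm^*\rceil$ lies in $[\theta_T,M_T]$ for large $T$. For $m_1\le k\le M_T$, (5) gives $\|\Gamma_k^{1/2}(\widehat B_k-B)\|_{\mathcal S}^2\lesssim k/T$. Since $\Gamma_k\preceq\Gamma_{m_1}$ and $\theta_T\to\infty$, the triangle inequality shows that $m_1$ satisfies (7) with high probability. Thus $\widehat m\le m_1$. Applying (7) with $m=\widehat m$ and $k=m_1$ gives
$$
\|\Gamma_{m_1}^{1/2}(\widehat B_{\widehat m}-B)\|_{\mathcal S}^2\lesssim\theta_Tm_1/T,
$$
which contains both bounds.

**Parts (b) and (c).** Use case (i) with $\mu=0$ and $\underline m_T=\theta_T$. On the event $\{\widehat m\le K\}$, (5) and (7) with $k=\theta_T$ give, with high probability,
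$$
\|\Gamma^{1/2}(\widehat B_{\widehat m}-B)\|_{\mathcal S}^2\lesssim\kappa_{\theta_T}+\theta_T^2/T\to0 .
$$
An operator of rank less than $K$ has prediction error at least $s_K(\Gamma^{1/2}B)^2>0$. Hence $P(\widehat m<K)\to0$. If (3) fails, Lemma 1 shows that the prediction error of $\widehat B_K$ has a positive limit. This also excludes $\widehat m=K$ and proves (c).

If (3) holds, apply (19) with $B'=\widehat B_K$. Uniformly in $k\in[\theta_T,M_T]$,
$$
\|\Gamma_k^{1/2}(\widehat B_k-\widehat B_K)\|_{\mathcal S}^2\lesssim\|\widehat B_K-B\|_{\mathcal S}^2+k/T=\mathcal O_P(T^{-1})+k/T .
$$
Thus $m=K$ satisfies (7) with high probability, which proves (b). ∎
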